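\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[round]{natbib}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Hyp}{Hyp}
\newcommand{\1}{\mathbf 1}
\newcommand{\calY}{\mathcal Y}
\newcommand{\ii}{\mathrm i}
\newcommand{\efoc}{\varepsilon_{\mathrm{foc}}}
\newcommand{\eall}{\varepsilon_{\mathrm{all}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{procedure}{Procedure}[section]

\title{What Focal Tests Miss in Randomized Saturation Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
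\maketitle

\begin{abstract}
In a randomized saturation design, unit-level monotonicity of spillovers can be tested by comparing untreated focal units across saturation levels. We ask whether such comparisons find every violation that the data can reveal. We assume clusters of a common size $n$, homogeneous partial interference, and outcomes with finitely many ordered values. Tests use untreated outcomes, validity is design based, and power is computed for independently drawn clusters. The answer is no, unless there are two levels and the higher one leaves a single untreated unit per cluster. We characterize the detectable violations and give a finite-sample valid test that is consistent against all of them. We then measure the gap for two levels, with the higher saturation fixed in $(0,1)$. However many clusters are available, focal tests are powerless against some populations in which a census of each cluster would certify order $\sqrt n$ violating units per cluster. Given enough clusters, our test detects every population in which that number exceeds a constant if the outcome is binary, or a multiple of $\log^3n$ for any number of outcome values. No valid test improves on constant order. With three or more levels, each leaving at least two units untreated, a violation can be detectable jointly but in no proper subset of the levels.
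\end{abstract}

\section{Introduction}

A randomized saturation design assigns each cluster a treatment rate and then treats a random subset of its units at that rate \citep{HH}. Spillovers are studied by comparing untreated units across rates. These units are a random sample of their cluster, and the sample shrinks as saturation rises.

\citet{LSZ} develop finite-sample valid tests of two unit-level inequality hypotheses in such designs. For a bound on every unit's spillover, they draw focal controls by a rule that does not depend on the saturation label and then permute the labels. For monotonicity across several levels, they use a pairwise imputation randomization test (PIRT), which compares two assignments on the units that are untreated under both. Each argument uses only that the compared units satisfy the null. The null says more, because all the samples that could have been drawn from a cluster must satisfy it at once.

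This paper asks whether that additional content is testable, and how much is lost by ignoring it. We first show that it is testable already with households of three and a binary outcome. In our example, every test that is valid conditionally on focal units has power at most its level $\alpha$, and every PIRT has power at most $1/(2-\alpha)$, at any sample size. Yet Fisher's exact test on a suitable cluster score is valid and consistent.

We next measure the loss for two levels. Suppose the higher level leaves $k$ of the $n$ units in a cluster untreated. Our benchmark is the share of violating units that could be certified if the untreated potential outcomes of all $n$ units were seen at the assigned level. The largest such share that escapes all focal tests is of order $(1/k-1/n)^{1/2}$. The largest share that escapes all valid tests is of order $1/k$, up to a factor of at most $\log^3(2k)$ that is absent when the number of outcome values is fixed. All results assume equal cluster sizes, homogeneous partial interference and finitely many outcome values, and concern tests based on untreated outcomes.

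These findings add to three lines of work. The first concerns conditional randomization tests under interference \citep{AEI,BFT,PBFT}, their extension to bounded and monotone nulls \citep{CDLM,HLT,LSZ}, and PIRT \citep{Zhong}. \citet{PBFT} relate power to the size of the conditioning event, and \citet{GHSW} prove impossibility results for specification tests of exposure mappings. We find alternatives that defeat every choice of focal units and statistic, although other valid tests detect them.

The second concerns the testable content of monotonicity. When each randomized unit is fully observed, this content is stochastic dominance \citep{Strassen}. The preprint \citet{Compat} studies permutation tests of whether two observed distributions admit a coupling that obeys a given restriction, and we borrow its word ``compatible.'' \citet{CRS} study the limits of testing monotonicity in a finite population. In a saturation design the distributions to be coupled are themselves only partly observed, so dominance interacts with the extendability of exchangeable laws \citep{DF}. This produces testable inequalities that are not dominance relations. It also makes comparisons of adjacent levels insufficient, even when each comparison is complete.

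The third concerns recovery of a mixing distribution from small samples. For binomial samples of size $k$ from $K$ sources, the rates $1/k$ and $(k\log K)^{-1/2}$ are due to \citet{TKV} and \citet{VKVK}. Our rates for the best valid test with binary outcomes are their counterparts for sampling without replacement. \citet{LRSS} treat unordered alphabets. Our bound of order $\log^3(2k)/k$ is uniform over ordered alphabets of any size and is, to our knowledge, new.

Section~\ref{sec:setup} gives the setup. Section~\ref{sec:focal} presents the example and determines what focal tests detect. Section~\ref{sec:complete} constructs complete tests, Section~\ref{sec:gap} measures the gap, and Section~\ref{sec:multi} treats several levels. Proofs are in the appendices.

\section{Setup and Notation}\label{sec:setup}

\subsection{Design and potential outcomes}

There are $K$ clusters of $n$ units each, and saturation levels $q_0<\dots<q_M$ with $M\ge1$. Complete randomization assigns $K_\ell\ge1$ clusters to level $\ell$, and $A_j$ denotes the level of cluster $j$. Independently across clusters, a uniformly random set of $c_{A_j}$ units is then left untreated, where
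\[
n\ge c_0>c_1>\dots>c_M\ge1 .
\]
Write $Z$ for the full assignment. The following assumption is maintained throughout.

\begin{assumption}\label{ass:hpi}
A unit's outcome depends on $Z$ only through its own treatment and the number of treated units in its cluster. The untreated potential outcomes $Y_i(0,q_\ell)$ lie in a known ordered set $\calY$ with $2\le d<\infty$ elements.
\end{assumption}

The first sentence is the homogeneous partial interference assumption of \citet{LSZ}. A real-valued outcome can be brought under the second by any prespecified nondecreasing coarsening, which preserves the null below. A \emph{schedule} is the array of all untreated potential outcomes.

\subsection{Null hypothesis, validity and power}

The null hypothesis is
\begin{equation}\label{eq:null}
H_0:\qquad Y_i(0,q_0)\le Y_i(0,q_1)\le\dots\le Y_i(0,q_M)\quad\text{for every unit }i .
\end{equation}
With $M=1$ this covers the bounded null of \citet{LSZ}, after a shift and possibly a change of sign. A \emph{test} is a possibly randomized function of $Z$ and the outcomes of the untreated units. It is \emph{valid} if its rejection probability is at most $\alpha\in(0,1)$ for every fixed schedule satisfying \eqref{eq:null}.

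A \emph{profile} is a list $P=(P_0,\dots,P_M)$ of exchangeable laws on $\calY^n$. The \emph{power against $P$} is the rejection probability when clusters are drawn independently before assignment, and a cluster's outcome vector at level $\ell$ has law $P_\ell$. The dependence across levels does not affect the data. A test is \emph{consistent} against $P$ if its power tends to one as $\min_\ell K_\ell\to\infty$.

\subsection{Two notions of compatibility}

For an exchangeable law $F$, let $F^{[k]}$ be the law of its first $k$ coordinates. Write $F\preceq G$ if there are $X\sim F$ and $X'\sim G$ with $X\le X'$ coordinatewise. Call $P$ \emph{ordered} if $P_0\preceq\dots\preceq P_M$. Joining adjacent couplings into a Markov chain then gives one coupling that is monotone across all levels.

\begin{definition}
A profile $P$ is \emph{compatible} if some ordered profile $Q$ satisfies $Q_\ell^{[c_\ell]}=P_\ell^{[c_\ell]}$ for all $\ell$. It is \emph{focally compatible} if $P_{\ell-1}^{[c_\ell]}\preceq P_\ell^{[c_\ell]}$ for $\ell=1,\dots,M$.
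\end{definition}

Both properties depend only on the observable laws $P_\ell^{[c_\ell]}$, and the first implies the second. We measure the size of a violation by
\[
v(P)=\min\ \frac1n\sum_{i=1}^n\Pr\{X_i(0)\le\dots\le X_i(M)\text{ fails}\},
\]
where the minimum is over all couplings of $X(\ell)\sim P_\ell$. This is the share of violating units that knowledge of the whole profile would certify. It is zero exactly when $P$ is ordered.

\section{What Focal Tests Can Detect}\label{sec:focal}

\subsection{A motivating example}\label{sec:example}

Consider households of three with a binary outcome, assigned to saturation $0$ or $1/3$. At saturation $0$, one third of the households have outcomes $(1,1,1)$ and the rest have $(0,0,0)$. At saturation $1/3$, every household has untreated potential outcomes $(1,1,0)$ in some order. A focal pair is distributed as follows.
\begin{center}
\begin{tabular}{lccc}
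\toprule
& both $0$ & mixed & both $1$\\
\midrule
Saturation $0$ & $2/3$ & $0$ & $1/3$\\
Saturation $1/3$ & $0$ & $2/3$ & $1/3$\\
\bottomrule
\end{tabular}
\end{center}
The second row dominates the first, so the profile is focally compatible.

The data nevertheless refute $H_0$. A household yields a mixed pair with probability $2/3$ if its outcomes are not all equal, and never otherwise. A mixed rate of $2/3$ therefore shows that every household contains a zero at the higher level. One third of households contain no zero at the lower level. Hence at least one unit in nine violates \eqref{eq:null}.

This reasoning gives an exact test. At the higher level, score a household $1$ if its untreated pair is mixed. At the lower level, score it $1$ with probability $2/3$ if it contains a zero. All other scores are $0$. Under $H_0$, no household is more likely to score $1$ at the higher level than at the lower one, and the one-sided Fisher exact test is valid by Proposition~\ref{prop:score}. In the example it compares success probabilities $2/3$ and $4/9$.

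\subsection{Focal tests and PIRT}

The failure in the example does not depend on how focal units are chosen.

\begin{definition}\label{def:focal}
Let $\mathcal C$ be a conditioning variable with finitely many values, generated from $Z$ and auxiliary randomness. Suppose it determines a set $U$ of units that are untreated under every assignment possible given $\mathcal C$. A \emph{focal test} is a possibly randomized function of $\mathcal C$, $Z$ and the outcomes in $U$, whose rejection probability given $\mathcal C$ is at most $\alpha$ under every schedule satisfying \eqref{eq:null}.
\end{definition}

This follows the framework of \citet{BFT} and includes the bounded-null test of \citet[Procedure~3.1]{LSZ}.

A PIRT statistic $T(y,z,z')$ depends on $y$ only through the units untreated under both $z$ and $z'$. It is nondecreasing in the outcomes of units whose level is higher under $z$ than under $z'$, and nonincreasing in those whose level is lower \citep[Definition~4.1]{LSZ}. With $Z'$ an independent draw from the design, PIRT rejects when
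\[
p=\Pr\{T(Y^{\mathrm{obs}},Z,Z')\ge T(Y^{\mathrm{obs}},Z',Z)\mid Z,Y^{\mathrm{obs}}\}\le\alpha/2 .
\]

\begin{theorem}[Reach of focal tests]\label{thm:focal}
Suppose Assumption~\ref{ass:hpi} holds.
\begin{enumerate}[(a)]
\item If $P$ is focally compatible, then for all $K_0,\dots,K_M$, every focal test has power at most $\alpha$ against $P$, and every PIRT has power at most $1/(2-\alpha)$.
\item If $P$ is not focally compatible, some focal test is consistent against $P$.
\item Every focally compatible profile is compatible if and only if $c_1=1$. When $c_1\ge2$ there is a counterexample with binary outcomes.
\end{enumerate}
\end{theorem}

By the union bound, the bound $\alpha$ in part (a) extends to Bonferroni combinations of focal tests. The condition $c_1=1$ forces $M=1$. It holds, for example, for households of two.

\section{Complete Tests}\label{sec:complete}

\subsection{An omnibus test}

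Identify an exchangeable law with the law of its multiset of values. There are $t_\ell=\binom{c_\ell+d-1}{d-1}$ multisets of size $c_\ell$. Write $\TV$ for total variation distance.

\begin{procedure}[Compatibility test]\label{proc:main}\leavevmode
\begin{enumerate}[(1)]
\item For each $\ell$, let $\widehat P_\ell$ be the empirical law of the multiset of untreated outcomes among the clusters at level $\ell$.
\item Set $r_\ell=\bigl[\{t_\ell\log2+\log((M+1)/\alpha)\}/(2K_\ell)\bigr]^{1/2}$.
\item Let $\widehat v$ be the minimum of $v(Q)$ over profiles with $\TV(Q_\ell^{[c_\ell]},\widehat P_\ell)\le r_\ell$ for all $\ell$. Put $\widehat v=1$ if there is no such profile.
\item Reject $H_0$ if $\widehat v>0$.
\end{enumerate}
\end{procedure}

Step (3) is a linear program in the joint law of $(X(0),\dots,X(M))$.

\begin{theorem}[Validity and completeness]\label{thm:complete}
Suppose Assumption~\ref{ass:hpi} holds.
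\begin{enumerate}[(a)]
\item For every fixed schedule, with probability at least $1-\alpha$, the share of units violating \eqref{eq:null} is at least $\widehat v$. In particular, Procedure~\ref{proc:main} is valid.
\item Procedure~\ref{proc:main} is consistent against every incompatible profile.
\item Every valid test has power at most $\alpha$ against every compatible profile.
\end{enumerate}
\end{theorem}

Thus the detectable violations that all focal tests miss are exactly the profiles that are focally compatible but not compatible.

\subsection{Permutation tests for two levels}

The radii in Procedure~\ref{proc:main} are conservative, and the program grows quickly with $n$ and $d$. With two levels and a particular violation in mind, one can instead permute cluster labels, as \citet{LSZ} do, and change only the cluster score.

Let $g_\ell:\calY^{c_\ell}\to[0,1]$ be symmetric functions for $\ell=0,1$. For $x\in\calY^n$, let $\bar g_\ell(x)$ be the average of $g_\ell$ over the $c_\ell$-subsets of $x$. Call $(g_0,g_1)$ a \emph{score pair} if
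\[
\bar g_1(x')\le\bar g_0(x)\qquad\text{whenever }x\le x' .
\]
Neither function needs to be monotone.

\begin{proposition}\label{prop:score}
Suppose Assumption~\ref{ass:hpi} holds and $M=1$, and prespecify a score pair. For each cluster $j$, draw an independent Bernoulli variable $W_j$ whose mean is $g_{A_j}$ evaluated at its untreated outcomes. The one-sided Fisher exact test for a higher rate of $W_j=1$ at level $1$ is valid. For every incompatible profile, some score pair makes this test consistent.
\end{proposition}

\begin{remark}[Role of homogeneity]
The additional power relies on the irrelevance of which peers are treated. Let $M=1$ and $c_0=n$, and let $P$ be focally compatible. Draw $x\sim P_0$. For each possible untreated set $S$, draw outcomes at level $1$ from their conditional law given $x_S$ under a monotone coupling of $P_0^{[c_1]}$ and $P_1^{[c_1]}$. No outcome ever falls and the data have the same law as under $P$, but outcomes now depend on $S$. In this design, therefore, the alternatives that focal tests miss become undetectable once homogeneity is dropped.
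\end{remark}

\section{The Size of the Gap}\label{sec:gap}

In this section $M=1$, $k=c_1$ and $m=n-k$. Define
\[
\efoc=\sup\{v(P):P\text{ is focally compatible}\},\qquad
\eall=\sup\{v(P):P\text{ is compatible}\}.
\]
By Theorems~\ref{thm:focal} and~\ref{thm:complete}, these are the largest violations that escape all focal tests and all valid tests, respectively.

\begin{theorem}[Largest undetected violations]\label{thm:gap}
Suppose Assumption~\ref{ass:hpi} holds and $M=1$. There is an absolute constant $C$ such that, for all $1\le k<c_0\le n$ and $d\ge2$,
\begin{align}
\frac1{48}\sqrt{\frac{m}{nk}}\ \le\ &\efoc\ \le\ 8\sqrt{\frac{m}{nk}},\label{eq:foc}\\
\frac1{8k}\ \le\ &\eall\ \le\ \frac{C\log^3(2\min\{d,k\})}{k}.\label{eq:all}
\end{align}
Binary profiles suffice for both lower bounds.
\end{theorem}

Multiplying by $n$ converts shares into units per cluster. At a fixed saturation $m/n\in(0,1)$, focal tests can miss order $\sqrt n$ units. Given enough clusters, Procedure~\ref{proc:main} misses a bounded number for fixed $d$, and $O(\log^3n)$ uniformly in $d$. We do not know the correct power of the logarithm.

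The scale in \eqref{eq:foc} is the sampling error of a single cluster's empirical distribution. Seeing below it requires deconvolution, so in the worst case the gain arrives slowly.

\begin{theorem}[Finitely many clusters]\label{thm:finite}
Suppose Assumption~\ref{ass:hpi} holds and $M=1$. Fix $d$, $\alpha\in(0,1/3)$ and $s_0\in(0,1)$. Assume $K_0=K_1$, $m\ge s_0n$ and $K\ge n^{24d}$, and put
\[
\rho=\bigl(k\min\{k,\log K\}\bigr)^{-1/2}.
\]
There are constants $C_1,C_2>0$, depending only on $(d,\alpha,s_0)$, such that:
\begin{enumerate}[(a)]
\item Procedure~\ref{proc:main} has power at least $1-\alpha$ whenever $v(P)\ge C_1\rho$.
\item For some binary profile with $v(P)\ge C_2\rho$, every valid test has power at most $2\alpha$.
\end{enumerate}
\end{theorem}

In this regime Procedure~\ref{proc:main} attains the minimax detection rate. Focal tests miss that rate by a factor of order at least $\min\{k,\log K\}^{1/2}$. The exponent $24d$ has not been optimized.

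\section{Multiple Saturation Levels}\label{sec:multi}

The null \eqref{eq:null} is the intersection of its adjacent inequalities, which suggests testing these and combining the results \citep{HLT}. If the whole profile were observable, this would miss no detectable violation. In a saturation design, a partly observed level may need one extension to fit the level below it and another to fit the level above.

\begin{theorem}[No proper subset of levels suffices]\label{thm:joint}
Let $M\ge2$ and $c_M\ge2$. For some finite $\calY$ there is an incompatible profile that becomes compatible when any one level is deleted. Under Assumption~\ref{ass:hpi}, every test that is valid for monotonicity over a proper subset of the levels has power at most its level against this profile, whereas Procedure~\ref{proc:main} is consistent.
\end{theorem}

In particular, Bonferroni combinations of pairwise tests are incomplete, whichever valid pairwise tests are used.

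\appendix

\section{Proofs for Sections~\ref{sec:focal} and~\ref{sec:complete}}

We use two standard facts about exchangeable binary vectors. The relation $\preceq$ is equivalent to stochastic ordering of the number of ones. Two such laws have the same $k$-marginal if and only if the number of ones has the same first $k$ moments.

We also use the following result of \citet{CDLM}. In a completely randomized two-arm experiment with fixed potential outcomes satisfying $W_j(1)\le W_j(0)$ for all $j$, the upper-tail randomization test of no effect based on the difference in means has level $\alpha$. For binary outcomes this is Fisher's exact test.

\subsection{Proof of Theorem~\ref{thm:focal}}

(a) Focal compatibility and marginalization give
\begin{equation}\label{eq:chain}
P_0^{[u]}\preceq\dots\preceq P_\ell^{[u]}\qquad\text{whenever }u\le c_\ell .
\end{equation}
Fix a value of $\mathcal C$, and let $u_j$ be the number of focal units in cluster $j$. Given $\mathcal C$, this cluster can only receive levels with $c_\ell\ge u_j$. Independently across clusters, draw its focal outcomes at those levels from a monotone coupling of \eqref{eq:chain}. Set all other potential outcomes to $\max\calY$. Every resulting schedule satisfies \eqref{eq:null}, so the conditional rejection probability is at most $\alpha$. Given $\mathcal C$, the assignment and the focal outcomes have the same joint law as under $P$. Averaging over $\mathcal C$ proves the first claim.

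For PIRT, fix $z$ and $z'$. Let $y$ and $y'$ have the laws, under $P$, of the outcomes of the doubly untreated units under $z$ and $z'$. By \eqref{eq:chain} we may couple them cluster by cluster, so that outcomes are weakly larger at the higher level and equal when the levels agree. Then $T(y,z,z')\ge T(y',z,z')$ and $T(y',z',z)\ge T(y,z',z)$. If $T(y,z,z')<T(y,z',z)$, these inequalities give $T(y',z',z)>T(y',z,z')$. Hence
\[
\Pr\{T(y,z,z')\ge T(y,z',z)\}+\Pr\{T(y',z',z)\ge T(y',z,z')\}\ge1 .
\]
Averaging over two independent assignments gives $\E p\ge1/2$. Markov's inequality for $1-p$ yields $\Pr(p\le\alpha/2)\le1/(2-\alpha)$.

(b) On a finite partially ordered set, $F\preceq G$ holds if and only if $G(E)\le F(E)$ for every decreasing set $E$ \citep{Strassen}. So there are $\ell$ and a decreasing $E\subseteq\calY^{c_\ell}$ with $P_\ell^{[c_\ell]}(E)>P_{\ell-1}^{[c_\ell]}(E)$. In each cluster at these two levels, sample $c_\ell$ untreated units uniformly. The resulting focal set is uniform under either label. Given the focal sets and the other labels, the two labels are therefore completely randomized \citep[Lemma~C.2]{LSZ}. Under $H_0$, the indicator that the focal vector lies in $E$ is nonincreasing in the level. Fisher's exact test on these indicators is thus a focal test. It is consistent because the success probability is strictly larger at level $\ell$.

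(c) Let $c_1=1$, and let $P$ be focally compatible. Draw $X\sim P_0$, and move each coordinate upward, independently, according to a monotone coupling of $P_0^{[1]}$ and $P_1^{[1]}$. The result is exchangeable, dominates $X$, and has one-dimensional marginal $P_1^{[1]}$. So $P$ is compatible.

Now let $k=c_1\ge2$. Under $P_0$, let all outcomes be one with probability $1-k/n$ and all be zero otherwise. Under $P_1$, let exactly one outcome be zero. At any further level, let all outcomes be one. A $k$-sample from $P_1$ consists of ones with probability $1-k/n$, so $P$ is focally compatible.

Let $Q$ have the same observable laws. Under $Q_0$ no pair is mixed, so the all-ones vector has probability $1-k/n>0$. Under $Q_1$ no pair has two zeros and the expected number of zeros is one, so there is always exactly one zero. Hence $Q$ is not ordered. \qed

\subsection{Proof of Theorem~\ref{thm:complete}}

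(a) Fix a schedule. Let $Q_\ell$ be the law of the level-$\ell$ vector of a uniformly chosen cluster, with its units in uniformly random order. Using the same cluster and order at all levels shows that $v(Q)$ is at most the share of violating units.

Fix $\ell$ and a set $E$ of multisets. Let $\pi_j$ be the probability that cluster $j$ yields a multiset in $E$ when assigned level $\ell$. The average $\bar\pi$ of these probabilities is $Q_\ell^{[c_\ell]}(E)$. Maclaurin's inequality gives, for $\lambda>0$,
\[
\E e^{\lambda K_\ell\widehat P_\ell(E)}
=\E\prod_{j:A_j=\ell}(1-\pi_j+\pi_je^\lambda)
\le(1-\bar\pi+\bar\pi e^\lambda)^{K_\ell}.
\]
The binomial Chernoff--Hoeffding bound therefore applies, and $\Pr\{\widehat P_\ell(E)-\bar\pi>r_\ell\}\le e^{-2K_\ell r_\ell^2}$. By a union bound over the $2^{t_\ell}$ sets and the $M+1$ levels, $Q$ is feasible in step (3) with probability at least $1-\alpha$. On that event $\widehat v\le v(Q)$.

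(b) The observable laws of ordered profiles form a compact set. Those of $P$ lie at positive distance from it. Since $\widehat P_\ell\to P_\ell^{[c_\ell]}$ in probability and $r_\ell\to0$, with probability tending to one no ordered profile is feasible. The minimum in step (3) is attained when the program is feasible, so then $\widehat v>0$.

(c) Let $Q$ be ordered with the observable laws of $P$. Draw clusters independently from a monotone coupling of $Q$. Every schedule so drawn satisfies \eqref{eq:null}, and the data have the same law as under $P$. \qed

\subsection{Proof of Proposition~\ref{prop:score}}

Let $x_j(\ell)$ be the outcome vector of cluster $j$ at level $\ell$. Given the levels, the $W_j$ are independent with means $\bar g_{A_j}(x_j(A_j))$. We may thus represent them as $W_j=W_j(A_j)$, where $W_j(\ell)=\1\{V_j\le\bar g_\ell(x_j(\ell))\}$ and the $V_j$ are independent uniform variables, independent of the levels. Under $H_0$ we have $W_j(1)\le W_j(0)$. Validity follows by conditioning on the $V_j$.

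The observable laws of ordered profiles form a polytope. It is the convex hull, over $x\le x'$, of the pairs consisting of the law of a $c_0$-sample from $x$ and the law of a $c_1$-sample from $x'$. If $P$ is incompatible, strict separation gives symmetric functions $g_0,g_1$ and a number $t$ with
\[
\bar g_1(x')-\bar g_0(x)\le t<\E_{P_1}\bar g_1-\E_{P_0}\bar g_0\qquad\text{for all }x\le x'.
\]
Add $t$ to $g_0$, and apply a common increasing affine map that takes both functions into $[0,1]$. This gives a score pair whose success probability under $P$ is strictly larger at level $1$. \qed

\section{Proofs for Section~\ref{sec:gap}}

\subsection{Auxiliary lemmas}

For $x\in\calY^n$, let $N_x(t)=\#\{i:x_i\le t\}$, and put $\Delta(x,x')=\max_t\{N_{x'}(t)-N_x(t)\}\ge0$. For binary vectors, $\Delta(x,x')$ is the positive part of the number of ones in $x$ minus the number in $x'$.

\begin{lemma}\label{lem:delta}
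For exchangeable $F$ and $G$, $v(F,G)=n^{-1}\min\E\Delta(X,X')$, where the minimum is over couplings of $X\sim F$ and $X'\sim G$. Consequently $v$ satisfies the triangle inequality.
\end{lemma}

\begin{proof}
At least $N_{x'}(t)-N_x(t)$ units have $x_i'\le t<x_i$, which proves ``$\ge$''. If $\Delta(x,x')=r$, the order statistics satisfy $x_{(i)}\le x'_{(i+r)}$ for $i\le n-r$. So the entries can be matched with at most $r$ violations. Rematch a given coupling in this way and apply a common uniform permutation. By exchangeability the marginals are unchanged, which proves ``$\le$''. The triangle inequality holds for $\Delta$, and passes to $v$ by gluing couplings.
\end{proof}

Let $\Hyp(n,a,k)$ be the law of the number of ones in $k$ draws without replacement from $n$ units, of which $a$ are ones.

\begin{lemma}\label{lem:hyp}
Let $1\le k<n$ and $\Lambda=\{n(n-k)/k\}^{1/2}$. There are integers $a\ge0$ and $g\ge\Lambda/16$, with $a+g\le n$, such that $\TV\{\Hyp(n,a,u),\Hyp(n,a+g,u)\}\le1/2$ for all $u\le k$.
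\end{lemma}

\begin{proof}
Subsampling cannot increase total variation, so it suffices to check one sample size $u\ge k$. Take $a=\lfloor(n-1)/2\rfloor$. If $\Lambda<8$, take $g=1$. For $u=n-1$, the two laws have overlap $\min\{n-a,a+1\}/n\ge1/2$.

If $\Lambda\ge8$, take $g=\lfloor\Lambda/8\rfloor$ and $u=k$. Since $\Lambda<n$, each $a'\in\{a,\dots,a+g-1\}$ lies between $(n-1)/4$ and $3(n-1)/4$. Raising $a'$ by one increases the probability of at least $t$ sampled ones by
\[
\frac kn\Pr\{\Hyp(n-1,a',k-1)=t-1\}.
\]
For $k=1$ this is at most $1/n\le1/\Lambda$. For $k\ge2$, the law in the display is log-concave with variance $\sigma^2\ge3k(n-k)/(32n)$. A log-concave law on the integers has all atoms at most $1/\sigma$ \citep[Theorem~1.1]{BMM}. The increase is therefore at most $4/\Lambda$, and $g$ steps change each tail probability by at most $1/2$. The family has monotone likelihood ratio, so total variation equals the largest difference of tail probabilities.
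\end{proof}

The next lemma is the main analytic step. It smooths with a Jackson kernel and writes cumulative counts as sums over dyadic blocks, a device also used in private counting \citep{DNPR}.

\begin{lemma}\label{lem:smooth}
Let $F$ and $G$ be exchangeable on $\calY^n$. Let $1\le k\le n$, $\delta=\TV(F^{[k]},G^{[k]})$ and $H=\lceil\log_2d\rceil$. For an absolute constant $C$ and every $0<\Omega\le k/8$,
\[
v(F,G)\le\frac{CH^3}{\Omega}+k^{4d}\eta,\qquad\text{where }\eta=\delta e^{32\Omega^2/k}+e^{-k/3}.
\]
\end{lemma}

\begin{proof}
Let $\mu_X$ be the empirical distribution of the entries of $X$.

\emph{Step 1: characteristic functions.} We claim that every $\omega:\calY\to[-\Omega,\Omega]$ satisfies
\begin{equation}\label{eq:cf}
\Bigl|\E_Fe^{\ii\int\omega\,d\mu_X}-\E_Ge^{\ii\int\omega\,d\mu_X}\Bigr|\le2\eta .
\end{equation}
Let $I_1,I_2,\dots$ be independent uniform indices in $\{1,\dots,n\}$. Let $\tau$ be an independent Poisson variable with mean $\lambda=k/8$, and put
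\[
\Xi=\prod_{i\le\tau}\{1+\ii\,\omega(X_{I_i})/\lambda\}.
\]
Then $\E(\Xi\mid X)=\exp(\ii\int\omega\,d\mu_X)$.

By exchangeability, renumbering the distinct indices in order of appearance does not change the law of $(X_{I_1},\dots,X_{I_k})$. This vector can thus be simulated from the first $k$ coordinates, and its laws under $F$ and $G$ are within $\delta$ in total variation. On $\{\tau\le k\}$ we have $|\Xi|\le(1+\Omega^2/\lambda^2)^{k/2}\le e^{32\Omega^2/k}$. Since $\Omega\le\lambda$, we also have
\[
\E(|\Xi|;\,\tau>k)\le\E\bigl(2^{\tau/2}\,2^{\tau-k}\bigr)=2^{-k}e^{\lambda(2^{3/2}-1)}\le e^{-k/3}.
\]
These two bounds give \eqref{eq:cf}.

\emph{Step 2: dyadic blocks and noise.} Pad $\calY$ to $2^H$ ordered values. Consider its $J=2^{H+1}-2\le4d$ proper dyadic blocks $B$. Each value lies in $H$ blocks, and each proper initial segment is a disjoint union of at most $H$ blocks.

Put $p=H+1$ and $R=\lfloor\Omega/(\pi Hp)\rfloor$. If $R=0$, the lemma holds with $C\ge2\pi$ because $v\le1$. Assume $R\ge1$, so that $R\ge\Omega/(4\pi H^2)$. Let the variables $\zeta_B$ be independent of each other and of $X$, with density on $[-\pi,\pi]$ proportional to
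\[
\left\{\frac{\sin(Ru/2)}{R\sin(u/2)}\right\}^{2p}.
\]
This is a trigonometric polynomial of degree $p(R-1)$. The ratio in braces is at least $2/\pi$ for $|u|\le\pi/R$, and its absolute value is at most $\pi/(R|u|)$. Hence $\Pr(|\zeta_B|>\pi x/R)\le(\pi/2)^{2p}x^{1-2p}$. Using $p\ge2$ and $J\le2^p$,
\begin{equation}\label{eq:noise}
\E\max_B|\zeta_B|\le\frac\pi R\Bigl\{4+J\int_4^\infty(\pi/2)^{2p}x^{1-2p}\,dx\Bigr\}
\le\frac\pi R\bigl\{4+8J(\pi/8)^{2p}\bigr\}\le\frac{12\pi}R .
\end{equation}

\emph{Step 3: coupling.} Let $\Theta_B=\pi\mu_X(B)+\zeta_B$ modulo $2\pi$. The density of $\Theta$ on the torus is a trigonometric polynomial. Its frequencies $\xi$ satisfy $|\xi_B|\le p(R-1)$, so there are at most $k^J\le k^{4d}$ of them. For each one,
\[
\sum_B\xi_B\,\pi\mu_X(B)=\int\omega\,d\mu_X,\qquad
\omega(y)=\pi\sum_{B\ni y}\xi_B,\qquad|\omega|\le\pi HpR\le\Omega .
\]
By \eqref{eq:cf}, each Fourier coefficient differs by at most $2\eta$ between $F$ and $G$. The two laws of $\Theta$ are therefore within $k^{4d}\eta$ in total variation.

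Couple $(X,\zeta)$ under $F$ with $(X',\zeta')$ under $G$ so that $\Theta=\Theta'$ outside an event of at most that probability. The numbers $\pi\mu_X(B)$ lie in $[0,\pi]$, where circular and ordinary distance agree. So on $\{\Theta=\Theta'\}$,
\[
|\mu_X(B)-\mu_{X'}(B)|\le(|\zeta_B|+|\zeta_B'|)/\pi\qquad\text{for every }B .
\]
Summing over at most $H$ blocks and using \eqref{eq:noise} gives $\E\Delta(X,X')/n\le24H/R+k^{4d}\eta$. Lemma~\ref{lem:delta} completes the proof.
\end{proof}

\begin{lemma}\label{lem:uniform}
If $F$ and $G$ are exchangeable on $\calY^n$ and $F^{[k]}=G^{[k]}$, then $v(F,G)\le C\log^3(2\min\{d,k\})/k$ for an absolute constant $C$.
\end{lemma}

\begin{proof}
By enlarging $C$ we may assume $k\ge1000$. Put $b=\lfloor k/(100\log k)\rfloor\ge1$. If $d\le b$, apply Lemma~\ref{lem:smooth} with $\Omega=k/8$ and note that $k^{4d}e^{-k/3}\le e^{-k/4}$. If $d>b$, then $\log(2\min\{d,k\})$ is of order $\log k$, and it suffices to prove the bound $C\log^3k/k$.

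Couple $X\sim F$ and $X'\sim G$ so that their first $b$ coordinates coincide, and condition on these coordinates. The remaining coordinates have exchangeable laws with equal $(k-b)$-marginals. The revealed values divide $\calY$ into at most $2b+1$ ordered cells: the values themselves, and the open gaps between and beyond them.

Coarsen the remaining coordinates to these cells. Apply Lemmas~\ref{lem:smooth} and~\ref{lem:delta} with sample size $k-b\ge k/2$ and $\Omega=(k-b)/8$, and lift the resulting coupling to the original values. Let $\Delta^{\mathrm c}$ be the value of $\Delta$ for the coarsened vectors. Since $k^{8b}\le e^{0.08k}$,
\[
\E\Delta^{\mathrm c}/n\le C\log^3k/k+k^{8b+4}e^{-k/6}\le C'\log^3k/k .
\]

We have $\Delta(X,X')\le\Delta^{\mathrm c}+\Gamma$, where $\Gamma$ is the largest number of entries of $X'$ in one open gap. Sort $X'$, breaking ties at random. Unconditionally, the first $b$ coordinates occupy a uniformly random $b$-subset of the positions. The lengths of the $b+1$ runs of other positions are identically distributed, and each is at least $y$ with probability at most $e^{-yb/n}$. The entries in an open gap lie in one run. Hence
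\[
\E\Gamma\le\int_0^\infty\min\{1,(b+1)e^{-yb/n}\}\,dy=\frac nb\{1+\log(b+1)\}\le\frac{Cn\log^2k}{k}.
\]
Lemma~\ref{lem:delta} now gives the result.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:gap}}

\emph{Upper bound in \eqref{eq:foc}.} Take a simple random sample of $k$ from $n$ sorted units. Let $W_j$ be the number sampled among the first $j$, minus $jk/n$. Then $W_j/(n-j)$ is a martingale. For $h=\lfloor n/2\rfloor$, Doob's inequality gives
\[
\E\max_{j\le h}W_j^2\le\frac{4n^2\Var W_h}{(n-h)^2}=\frac{4kmh}{(n-1)(n-h)}\le\frac{8km}n .
\]
The same bound holds for $j\ge n-h$ by reversal. So the expected supremum distance between the distribution functions of the sample and of the cluster is at most $4\{m/(nk)\}^{1/2}$.

If $P$ is focally compatible, couple $X\sim P_0$ and $X'\sim P_1$ so that their first $k$ coordinates are ordered. The sample distribution function of $X'$ then lies below that of $X$. Thus $\Delta(X,X')/n$ is at most the sum of the two supremum distances, and Lemma~\ref{lem:delta} applies.

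\emph{Lower bound in \eqref{eq:foc}.} Take $a$ and $g$ from Lemma~\ref{lem:hyp}. Under $P_0$, let the number of ones be $a+g$ with probability $2/3$ and $0$ otherwise. Under $P_1$, let it be $a$ with probability $2/3$ and $n$ otherwise. For $1\le t\le k$,
\[
\tfrac23\Pr\{\Hyp(n,a+g,k)\ge t\}\le\tfrac23\Pr\{\Hyp(n,a,k)\ge t\}+\tfrac13,
\]
so $P$ is focally compatible. In any coupling, the two counts are $a+g$ and $a$ with probability at least $1/3$. Hence $v(P)\ge g/(3n)\ge\{m/(nk)\}^{1/2}/48$.

\emph{Upper bound in \eqref{eq:all}.} Let $Q$ be ordered with the observable laws of $P$. Then $Q_\ell^{[k]}=P_\ell^{[k]}$ for $\ell=0,1$, and Lemma~\ref{lem:delta} gives
\begin{equation}\label{eq:tri}
v(P)\le v(P_0,Q_0)+v(Q_1,P_1).
\end{equation}
Apply Lemma~\ref{lem:uniform} to both terms.

\emph{Lower bound in \eqref{eq:all}.} We use the standard parity construction for matching moments. Let $g=\lfloor n/(k+1)\rfloor\ge n/(4k)$, and let $S$ be binomial with parameters $k+1$ and $1/2$. Let the number of ones be $gS$, with $S$ conditioned to be even under $P_0$ and odd under $P_1$. The $(k+1)$st finite difference of a polynomial of degree $k$ vanishes, so the first $k$ moments agree. The ordered profile $(P_0,P_0)$ therefore has the observable laws of $P$. In any coupling the two counts differ by at least $g$ and have equal means, so $\E\Delta\ge g/2$. Thus $v(P)\ge1/(8k)$. \qed

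\subsection{Proof of Theorem~\ref{thm:finite}}

Here $C$ depends only on $(d,\alpha,s_0)$.

(a) By Hoeffding's inequality and the union bound used for Theorem~\ref{thm:complete}(a), $P$ is feasible in step (3) with probability at least $1-\alpha$. Suppose it is feasible and the test does not reject. Then some ordered $Q$ is feasible as well. Since $t_\ell\le n^{2d}$,
\[
\TV(P_\ell^{[k]},Q_\ell^{[k]})\le2r_\ell\le Cn^dK^{-1/2}.
\]
Apply Lemma~\ref{lem:smooth} with $\Omega=\min\{k/8,(k\log K/128)^{1/2}\}$. For this choice, $1/\Omega\le12\rho$ and $e^{32\Omega^2/k}\le K^{1/4}$. By \eqref{eq:tri},
\[
v(P)\le C\bigl(\rho+n^{5d}K^{-1/4}+k^{4d}e^{-k/3}\bigr).
\]
As $K\ge n^{24d}$, the last two terms are at most $C/k\le C\rho$. This contradicts $v(P)\ge C_1\rho$ once $C_1$ is large enough.

(b) Put $L=\lceil(3/s_0)\log_2(K/\alpha)\rceil\ge2$. If $L>s_0k/4$, then $\rho\le C/k$. The profile in the lower bound of \eqref{eq:all} then suffices, by Theorem~\ref{thm:complete}(c).

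Assume $L\le s_0k/4$, so that $L\le C\min\{k,\log K\}$. Put $n'=\lfloor n/L\rfloor$ and $k'=\lfloor(1+s_0/2)k/L\rfloor$. Since $k\le(1-s_0)n$ and $L\le s_0n/4$,
\[
1\le k'\le2k/L,\qquad n'\ge n/(2L),\qquad n'-k'\ge s_0n/(4L).
\]
Lemma~\ref{lem:hyp}, applied to $(n',k')$, gives $a$ and $g\ge(n/64)\{s_0/(kL)\}^{1/2}$.

Build a cluster from $L$ blocks of $n'$ units, where block $b$ has $a+g\sigma_b$ ones and $\sigma_b\in\{0,1\}$. Set all other outcomes to zero, and permute the $n$ units uniformly. Let $F$ and $G$ be the resulting laws when $\sigma$ is uniform over vectors with even and odd sum, respectively. The two counts of ones have equal means and always differ by at least $g$. Hence $v(F,G)\ge g/(2n)\ge C_2\rho$.

Now draw a $k$-sample, and condition on the numbers $u_b$ drawn from each block. Put $h_b^\sigma=\Hyp(n',a+g\sigma,u_b)$. The joint laws of the sampled block counts under $F$ and $G$ differ by $2^{1-L}\bigotimes_b(h_b^0-h_b^1)$. Their total variation distance is therefore $\prod_b\TV(h_b^0,h_b^1)$. Since $\sum_bu_b\le k$, at most $L/(1+s_0/2)$ blocks have $u_b>k'$. So at least $s_0L/3$ factors are at most $1/2$, and
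\[
\TV(F^{[k]},G^{[k]})\le2^{-s_0L/3}\le\alpha/K .
\]
The laws of the data under $(F,G)$ and under the ordered profile $(F,F)$ are thus within $\alpha$ in total variation. Theorem~\ref{thm:complete}(c) bounds the power against $(F,G)$ by $2\alpha$. \qed

\section{Proof of Theorem~\ref{thm:joint}}

Let $F$ and $G$ be exchangeable laws on $\{0,1\}^n$ under which the number of ones is binomial with parameters $c_1+1$ and $1/2$, conditioned to be even and odd, respectively. Then $F^{[c_1]}=G^{[c_1]}$. Only one of the two laws can produce $c_1+1$ ones, so $F^{[c_0]}\ne G^{[c_0]}$.

Write $|\beta|$ for the number of ones in a binary vector $\beta$. Define the profile by
\[
\begin{aligned}
X_i(\ell)&=\ell+2\beta_i, &&\beta\sim F,\quad\ell<M,\\
X_i(M)&=M+2\beta_i+|\beta|/(n+1), &&\beta\sim G .
\end{aligned}
\]
Let $\calY$ be the set of values that occur. At a given level, an outcome determines its bit $\beta_i$. At level $M$ its fractional part also determines a tag $t\in\{0,\dots,n\}$.

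\emph{The profile is incompatible.} Suppose an ordered profile $Q$ has the same observable laws. Take a monotone coupling of $Q$, with bit vectors $\beta(\ell)$. If $\beta_i(\ell)=1$ for some $\ell<M$, then the outcome of unit $i$ at level $\ell+1$ is at least $\ell+2$, which forces $\beta_i(\ell+1)=1$. The bits have the same mean at all levels, so $\beta(0)=\beta(M)$ almost surely.

Because $c_M\ge2$, the law of a pair under $Q_M$ is the same as under $P_M$. All units in a cluster therefore carry the same tag $t$, and by exchangeability
\[
\E\{|\beta(M)|\mid t\}=t,\qquad\E\{|\beta(M)|(|\beta(M)|-1)\mid t\}=t(t-1).
\]
The conditional variance is zero, so $|\beta(M)|=t$ and $\beta(M)\sim G$. But $\beta(0)$ has $c_0$-marginal $F^{[c_0]}\ne G^{[c_0]}$, a contradiction.

\emph{Deleting a level restores compatibility.} Delete level $\ell^*$. In the formulas for $X_i(\ell)$, use one draw $\beta\sim F$ at all levels below $\ell^*$ and one draw $\beta'\sim G$ at all levels above it. The observable laws at the remaining levels are unchanged, since $F^{[c_\ell]}=G^{[c_\ell]}$ for $\ell\ge1$. Outcomes increase within each of the two groups of levels. They are also ordered across the deleted level, because outcomes below it are at most $\ell^*+1$ and outcomes above it are at least $\ell^*+1$.

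Finally, add an independent draw from $P_{\ell^*}$ at the deleted level. The resulting schedules are monotone over all other levels and give data with the same law as under $P$. This proves the claim about tests of proper subsets. Consistency of Procedure~\ref{proc:main} is Theorem~\ref{thm:complete}(b). \qed

\end{document}
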